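# Intertwining One Distance Operator Intertwines Them All: Rigidity of the Convex Gromov–Wasserstein Relaxation for Euclidean Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent convex relaxation of Gromov–Wasserstein transport asks a coupling to intertwine the distance operators of two measures. Zero penalty is known to give an isometry when the coupling is induced by an injective map, but the optimization ranges over all couplings. We study arbitrary couplings of two compactly supported probability densities on $\mathbb R^d$, $d\ge2$, with no smoothness assumption. We prove that a coupling that intertwines the kernel $|x-x'|^q$, for one $q\ge1$ that is not an even integer, intertwines every continuous radial kernel. We deduce that the relaxation vanishes only on congruent pairs in three cases: $d\le3$; one covariance matrix has simple spectrum; or one support has a polytope as its convex hull. In these cases, if the symmetry group is finite, the zeros are exactly the mixtures of isometries. If the isometry is unique, the empirical convex program recovers it from unpaired samples. Rigidity fails for even $q$, for discrete measures, and for the Coulomb kernel.

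## 1 Introduction

The Gromov–Wasserstein (GW) distance [Mémoli, 2011] and its fused version [Vayer et al., 2020] compare two spaces through their internal distances. Their basic property is that zero cost certifies an isometry. Their main drawback is that the objective is not convex.

Chung [2025] proposed replacing the GW term by the convex penalty
$$\|D^\kappa_\mu T_\pi-T_\pi D^\kappa_\nu\|_{\rm HS}^2 .$$
Here $T_\pi$ is the conditional expectation operator of the coupling $\pi$, and $D^\kappa$ is the integral operator whose kernel is a monotone function $\kappa$ of the distance. Proposition 2 of that paper shows that zero penalty gives an isometry, provided that $\kappa$ is strictly monotone and $\pi$ is induced by an injective map. A convex solver need not return such a coupling. For $\kappa(t)=t$, Chung et al. [2026] prove that the resulting discrepancy is a pseudometric, note that it can vanish on non-isometric spaces, and leave the description of its zero class open.

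**This paper.** We study that zero class for Euclidean densities. Zero penalty with $\kappa(t)=t$ says that
$$\mathbb E_\pi\big[\,|x-X|\ \big|\ Y=y\big]=\mathbb E_\pi\big[\,|y-Y|\ \big|\ X=x\big]\quad\text{for almost every }(x,y).$$
Our main theorem states that this equality of conditional *means* forces equality of conditional *laws*. Although the penalty involves only averaged distances, its zeros already satisfy the constraints of all radial kernels at once.

**Geometric fidelity.** On finite spaces, zero penalty is fractional isomorphism, which is governed by equitable partitions [Tinhofer, 1986; Ramana et al., 1994]. Grebík and Rocha [2022] extended this theory to integral kernels, and our first reduction follows theirs. Exactness is known for graphs with simple spectrum and no eigenvector orthogonal to the constants [Aflalo et al., 2015], and for generic weighted graphs with certain reflection symmetries [Dym, 2018]. It fails for finite subsets of $\mathbb R^3$ even if all radial kernels are used [Pozdnyakov and Ceriotti, 2022].

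In the continuum, Mémoli and Needham [2022] study identification from entire distance distributions, and Hur et al. [2026] obtain a metric from joint distance distributions through a non-convex problem. Arendt [2002] identifies domains from an order isomorphism intertwining their Laplacians, which is analogous to assuming a deterministic coupling. To our knowledge, the single-kernel penalty was not known to separate non-congruent densities even in the plane.

**Method of proof.** A zero of the penalty decomposes both measures into cells such that the potential of each cell is constant on every other cell. We show that some of these cells belong to an analytic family of compact submanifolds. We then continue the family analytically, outside the supports if necessary, until it collapses to a point. Dilation about that point separates the kernel into its polynomial components.

Two ideas are borrowed. Deducing horizontal conformality from a principal symbol goes back to the theory of harmonic morphisms [Fuglede, 1978; Ishihara, 1979]. Describing cell averages by a projection onto polynomials follows Lytchak and Radeschi [2018] and Mendes and Radeschi [2020]. Those works start from a smooth map, an equidistant decomposition or an algebra of polynomials, whereas our cells are initially only measurable.

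**Contributions.** The positive results concern compactly supported densities on $\mathbb R^d$, $d\ge2$, and $\kappa(t)=t^q$ with $q\ge1$ not an even integer.

1. **Kernel rigidity.** A zero of the penalty is a zero for every continuous radial kernel (Theorem 1).
2. **Exactness.** If $d\le3$, or under an explicit covariance or polytope condition in any dimension, zero value implies isometry. If there are also only finitely many isometries, every zero is a mixture of them (Theorem 2).
3. **Recovery of the plan.** Under the same conditions, the empirical convex program converges to the isometry whenever it is unique (Theorem 3).
4. **Counterexamples.** Even exponents, discrete measures and the Coulomb kernel each give non-congruent pairs with zero penalty (Proposition 1).

**Organization.** Section 2 states the population results, Section 3 treats the empirical program, and Section 4 gives the counterexamples. The longer proofs are in the appendix.

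## 2 Methodology

**Notations.** Let $\mu=\mathbb P_X$ and $\nu=\mathbb P_Y$ be compactly supported probability measures on $\mathbb R^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For $\pi\in\Pi(\mu,\nu)$ and continuous $\kappa:[0,\infty)\to\mathbb R$, put
$$T_\pi g(x)=\mathbb E_\pi[g(Y)\mid X=x],\qquad D^\kappa_\mu g(x)=\int\kappa(|x-x'|)g(x')\,\mu(dx').$$
We write $\mathcal R_\kappa(\pi)=\|D_\mu^\kappa T_\pi-T_\pi D_\nu^\kappa\|^2_{\rm HS}$, and $\mathcal R_q$ when $\kappa(t)=t^q$. Throughout, analytic means real analytic.

**The convex objective.** Given continuous features $f_X,f_Y:\mathbb R^d\to\mathbb R^k$ and $0<\alpha\le1$, the objective is
$$\mathcal L(\pi)=(1-\alpha)\,\mathbb E_\pi\|f_X(X)-f_Y(Y)\|^2+\frac\alpha2\,\mathcal R_q(\pi).\tag{1}$$
When $\alpha=1$ we set $f_X=f_Y=0$. An *isomorphism* is an isometry $g$ of $\mathbb R^d$ with $g_\#\mu=\nu$ and $f_Y\circ g=f_X$ $\mu$-a.e. Every isomorphism gives a zero $(\mathrm{Id},g)_\#\mu$ of $\mathcal L$.

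By Lemma 1 of Chung [2025], $\mathcal R_\kappa(\pi)=\iint(\Gamma^\kappa_\pi)^2\,d\mu\,d\nu$, where
$$\Gamma^\kappa_\pi(x,y)=\mathbb E_\pi[\kappa(|x-X|)\mid Y=y]-\mathbb E_\pi[\kappa(|y-Y|)\mid X=x].\tag{2}$$

**Lemma 1.** *Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi$, and put $\Delta=\kappa(|X-X'|)-\kappa(|Y-Y'|)$. Then*
$$\mathcal R_\kappa(\pi)=\sup_\phi\mathbb E\big[2\Delta\,\phi(X,Y')-\phi(X,Y')^2\big]\le\mathbb E\Delta^2,$$
*where $\phi$ ranges over bounded continuous functions.*

*Proof.* Formula (2) gives $\Gamma_\pi^\kappa(X,Y')=\mathbb E[\Delta\mid X,Y']$, and continuous functions are dense in $L^2(\mu\otimes\nu)$. □

The inequality is also in Chung et al. [2026]. The supremum shows that $\mathcal L$ is weakly lower semicontinuous on measures carried by a fixed compact set, even when the marginals vary. In particular, its minimum is attained.

**Assumption 1.**

(A1) $d\ge2$, and $\mu,\nu$ are compactly supported and absolutely continuous on $\mathbb R^d$.

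(A2) $q\ge1$, and $q$ is not an even integer.

The densities may be unbounded or discontinuous. Their supports may be disconnected or nowhere dense.

**Theorem 1** (Kernel rigidity)**.** *Under Assumption 1, the following are equivalent for $\pi\in\Pi(\mu,\nu)$.*

*(a) $\mathcal R_q(\pi)=0$.*

*(b) $\mathcal R_\kappa(\pi)=0$ for every continuous $\kappa$.*

*(c) For $\mu\otimes\nu$-a.e. $(x,y)$, the law of $|x-X|$ given $Y=y$ equals the law of $|y-Y|$ given $X=x$.*

*Proof.* See Appendix A.1. □

Theorem 1 shows that all admissible exponents have the same zeros, and that adding further radial kernels to (1) removes none of them. This is not a formal consequence of injectivity of the kernel. The Coulomb kernel is strictly positive definite, and Section 4 shows that it has many spurious zeros.

**Isometry consistency.** We consider three alternative conditions.

(H1) $d\le3$.

(H2) The covariance matrix of $\mu$ has $d$ distinct eigenvalues.

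(H3) The convex hull of $\operatorname{supp}\mu$ is a polytope.

**Theorem 2** (Exactness)**.** *Suppose that Assumption 1 and at least one of (H1)–(H3) hold.*

*(a) $\min_\pi\mathcal L(\pi)=0$ if and only if an isomorphism exists.*

*(b) Suppose that there are only finitely many isomorphisms, which is automatic under (H2) or (H3). Then the zeros of $\mathcal L$ are exactly the convex combinations of the couplings $(\mathrm{Id},g)_\#\mu$, with $g$ an isomorphism.*

*Proof.* See Appendix A.2. □

For $q=1$, part (a) makes the pseudometric of Chung et al. [2026] a metric on isomorphism classes of compactly supported densities in $\mathbb R^2$, and likewise in $\mathbb R^3$. Part (b) gives the smallest zero set that any nonnegative convex objective vanishing on isomorphisms can have. For $d\ge4$, we claim no isometry without (H2) or (H3).

For a density without symmetries, the second space can be arbitrary.

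**Corollary 1.** *Let $\mu$ and $q$ satisfy Assumption 1 and one of (H1)–(H3). Suppose that the identity is the only isomorphism from $(\mu,f_X)$ to itself. Let $(S,d_S,\nu)$ be any compact metric measure space with a continuous feature function, and define $\mathcal L$ using the kernel $d_S^q$ on $S$. Then every zero of $\mathcal L$ is induced by a feature-preserving isometry from $\operatorname{supp}\mu$ onto $\operatorname{supp}\nu$.*

*Proof.* See Appendix A.3. □

## 3 Algorithm

Let $X_1,\dots,X_{n_X}$ and $Y_1,\dots,Y_{n_Y}$ be i.i.d. samples from $\mu$ and $\nu$, with empirical measures $\hat\mu$ and $\hat\nu$. On $\Pi(\hat\mu,\hat\nu)$, minimizing (1) is a convex quadratic program. It can be solved to any accuracy by the Frank–Wolfe method of Chung [2025].

**Consistency.** The guarantees of Chung [2025] and Chung et al. [2026] concern the value of the objective. Theorem 2 lets us identify the plan itself.

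**Theorem 3.** *Suppose that Assumption 1 and one of (H1)–(H3) hold. Let $\hat\pi\in\Pi(\hat\mu,\hat\nu)$ satisfy $\mathcal L(\hat\pi)-\min_{\Pi(\hat\mu,\hat\nu)}\mathcal L\to0$ as $n_X,n_Y\to\infty$. Then the following hold almost surely.*

*(a) $\mathcal L(\hat\pi)\to0$ if an isomorphism exists, and $\liminf\mathcal L(\hat\pi)>0$ otherwise.*

*(b) If there is exactly one isomorphism $g$, then $\sum_{i,j}\hat\pi_{ij}\,|Y_j-g(X_i)|^2\to0$.*

*Proof.* See Appendix A.4. □

Theorem 3 needs no features, no known correspondences and no special initialization. It does not provide a rate.

## 4 Counterexamples

**Proposition 1.** *In each of the following settings, two non-congruent compactly supported measures admit a coupling with zero penalty.*

*(a) Bounded densities on $\mathbb R^d$, $d\ge2$, with $\kappa(t)=t^q$ and $q$ an even integer.*

*(b) Finitely supported measures on $\mathbb R^2$, with $\kappa(t)=t^q$ and any $q>0$.*

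*(c) Bounded densities on $\mathbb R^3$, with the Coulomb kernel $\kappa(t)=1/t$.*

*Proof.* (a) Let $\mu$ be uniform on the unit ball. Let $\nu$ have density $1+\varepsilon H(y/|y|)$ with respect to $\mu$, where $H\ne0$ is a spherical harmonic of degree greater than $q$ and $\varepsilon>0$ is small. Take $|X|=|Y|$, with conditionally independent directions. The kernel is a polynomial of degree $q$ in each variable, so it is orthogonal to $H$ on each sphere. Both terms of (2) therefore equal the mean of the kernel over two uniform spheres of radii $|x|$ and $|y|$.

(b) This is a planar version of the cycle example of Chung et al. [2026]. Take the vertices of an equilateral triangle and of a square, scaled so that the kernel has the same mean on both. For the product coupling, both terms of (2) equal that mean.

(c) The kernel is locally square integrable, so the penalty is well defined. Let $h$ be the equilibrium potential of a solid ellipsoid of capacity one. Thus $h=1$ on the ellipsoid, $h$ is harmonic outside, and $h(x)\sim1/|x|$ at infinity. The level sets of $h$ are confocal ellipsoids. For $0<t<1$, the measure $m_t=(4\pi)^{-1}|\nabla h|\,dS$ on $\{h=t\}$ has mass one and Coulomb potential $\min(h,t)$. The measure $\mu=3\int_{1/3}^{2/3}m_t\,dt$ has a bounded density.

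Construct $h'$, $m_t'$ and $\nu$ in the same way from the unit ball. For the coupling $3\int_{1/3}^{2/3}m_t\otimes m'_t\,dt$, both terms of (2) equal $\min(h(x),h'(y))$. The supports are not congruent unless the ellipsoid is a ball. □

Consequently, for $d\in\{2,3\}$ and $q\ge1$, the penalty $\mathcal R_q$ separates non-congruent compactly supported densities if and only if $q$ is not an even integer. We do not treat $0<q<1$ or kernels such as $e^{-t}$, because the collapse in Lemma 5 uses convexity of the potentials.

## A Appendix

### A.1 Proof for Theorem 1

Statements (b) and (c) are equivalent by (2), applied to a countable dense family of functions $\kappa$. Clearly (b) implies (a). From now on, assume that $\mathcal R_q(\pi)=0$.

Let $E=E_1\sqcup E_2$ consist of two copies of $\mathbb R^d$, and let $\omega$ equal $\mu$ on $E_1$ and $\nu$ on $E_2$. For a measure $m$ on $E$ with compact support $F_m$, define its potential by
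$$u_m(x)=\int_{E_i}|x-x'|^q\,m(dx'),\qquad x\in E_i.$$
The potential is continuous, and it is analytic off $F_m$.

Suppose that $m$ is a probability measure on each copy. Then $u_m$ is proper, it is convex on each copy, and $\Delta u_m>0$ off $F_m$. It is strictly convex on $E_i$ if $F_m\cap E_i$ is not contained in a line. We call a family of such measures *equitable* if $u_m$ is constant on $F_{m'}$ for all members $m,m'$. The constant must be the same in both copies.

For a probability measure $\gamma$ on $E_1\times E_2$, let $m(\gamma)$ be the sum of its marginals. Let $I_\kappa(\gamma,\gamma')$ denote the statement
$$\iint\big[\kappa(|x-x'|)-\kappa(|y-y'|)\big]\,\phi(x,y')\,\gamma(dx,dy)\,\gamma'(dx',dy')=0\quad\text{for all continuous }\phi .$$
By Lemma 1, $\mathcal R_\kappa(\pi)=0$ is equivalent to $I_\kappa(\pi,\pi)$. We write $I_q$ when $\kappa(t)=t^q$.

**Lemma 2** (Decomposition into cells)**.** *We can write $\pi=\int\gamma\,\Lambda(d\gamma)$, where $\Lambda$ is a law on the probability measures on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, so that the following hold with $\mathcal G=\operatorname{supp}\Lambda$.*

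*(i) $I_q(\gamma,\gamma')$ holds for all $\gamma,\gamma'\in\mathcal G$.*

*(ii) The family $\mathcal M=\{m(\gamma):\gamma\in\mathcal G\}$ is equitable, and each of its members has Lebesgue null support.*

*(iii) If $g\in L^2(\omega)$ and $g(x)=g(y)$ $\pi$-a.s., then $g$ is $m(\gamma)$-a.e. constant for $\Lambda$-a.e. $\gamma$.*

*Proof.* Let $V$ be the closed subspace of $L^2(\omega)$ consisting of the functions in (iii). Writing $g=(g_1,g_2)$ and expanding $\int(g_1(x)-g_2(y))^2d\pi$, we see that
$$g\in V\iff T_\pi g_2=g_1\ \text{ and }\ T_\pi^*g_1=g_2.$$
The intertwining relation and its adjoint therefore show that $g\mapsto u_{g\omega}$ maps $V$ into $V$.

Let $\zeta:E\to\mathbb R^{\mathbb N}$ list Borel versions of a dense sequence in $V$. Then $V$ consists of the square-integrable functions of $\zeta$. Disintegrate $\pi$ along the common value $s=\zeta(x)=\zeta(y)$, and let $\Lambda$ be the law of the conditional measure $\pi_s$. This gives (iii).

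The identity $I_q(\pi,\pi)$ extends to bounded measurable $\phi$. Multiplying $\phi$ by functions of $(\zeta(x),\zeta(y'))$ gives $I_q(\pi_s,\pi_{s'})$ for a.e. $(s,s')$. This condition is weakly closed, so (i) follows.

For every bounded measurable $a$, the average of $a(s)u_{m(\pi_s)}$ over $s$ equals $u_{a(\zeta)\omega}$, which lies in $V$. Hence $u_{m(\pi_s)}\in V$ for a.e. $s$. By (iii),
$$\iint|u_{m(\gamma)}(x)-u_{m(\gamma)}(y)|\;m(\gamma')(dx)\,m(\gamma')(dy)=0$$
for a.e. $(\gamma,\gamma')$. By continuity this holds on $\mathcal G\times\mathcal G$, so $\mathcal M$ is equitable.

Finally, $u_\omega=\int u_{m(\gamma)}\,\Lambda(d\gamma)$ is constant on each $F_m$. It is strictly convex on both copies, so its level sets are null. □

Put $N=d+q$. The following standard expansion is the only fact about pseudodifferential operators that we need.

**Lemma 3.** *Let $b\in C_c^\infty(E)$, and let $h$ be real and smooth near $\operatorname{supp}b$, with $\nabla h\neq0$ there. Put $W=-N|\nabla h|^{-N-2}\nabla h$. There is a constant $c_{d,q}\ne0$ such that, locally uniformly on $E$ as $\tau\to\infty$,*
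$$u_{be^{i\tau h}dx}=c_{d,q}\,\tau^{-N}e^{i\tau h}\Big[|\nabla h|^{-N}b+\frac1{i\tau}\Big(W\cdot\nabla b+\frac b2\operatorname{div}W\Big)\Big]+O(\tau^{-N-2}).\tag{3}$$
*The main term is read as zero off $\operatorname{supp}b$.*

*Proof.* Away from the origin, the Fourier transform of $|x|^q$ is $c_{d,q}|\xi|^{-N}$. The constant is nonzero because $q$ is not even [Gelfand and Shilov, 1964, Chapter II, §3.3]. Modulo a smooth kernel, convolution with $|x|^q$ is therefore the pseudodifferential operator with this symbol. Formula (3) consists of the first two terms in the expansion of its action on an oscillating exponential [Shubin, 2001, §18]. □

We next fix some terminology. Let $B\subset\mathbb R^c$ be an open ball, let $U\subset E$ be open, and let $p:U\to B$ be a proper analytic submersion. By Ehresmann's theorem, $U$ has finitely many components, each of which fibres over $B$ with compact connected fibres.

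Write $L_z=p^{-1}(z)$, and let $\sigma_z$ be the coarea measure on $L_z$, so that $dx=\int\sigma_z\,dz$. A function on $U$ is *basic* if it is constant on every $L_z$.

The flows of analytic lifts of the coordinate fields give local analytic trivializations of $p$. Hence fibre integrals of analytic functions are analytic in $z$. Applying this to the variance along the fibres gives:

(★) An analytic function on $U$ that is constant on $L_z$ for a non-null set of $z$ is basic.

**Lemma 4** (An analytic family of cells)**.** *There is such a submersion $p:U\to B$, with $1\le c\le d$, that has the following properties. Put $\lambda=|\nabla p_1|$, and let $m_z$ be the multiple of $\lambda^N\sigma_z$ with total mass two.*

*(i) The functions $\lambda^{-2}\,\nabla p_a\cdot\nabla p_b$ are basic.*

*(ii) The family $\mathcal M^+=\mathcal M\cup\{m_z:z\in B\}$ is equitable.*

*(iii) Let $h$ be smooth, basic and without critical points near $L_z$, and put $Z=\nabla h/|\nabla h|^2$. Then $|\nabla h|^{-N}\operatorname{div}(|\nabla h|^NZ)$ is basic near $L_z$. For small times, the flow of $Z$ carries $m_z$ to measures of the form $m_{z(t)}$.*

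*Proof.* *Step 1: choice of $p$.* Let $c$ be the largest number of potentials of members of $\mathcal M$ whose gradients are linearly independent on a set of positive $\omega$-measure. Since $\Delta u_m>0$ off the null set $F_m$, we have $c\ge1$. Let $p:E\to\mathbb R^c$ list $c$ such potentials. This map is proper, and it takes a single value $z_m$ on each $F_m$.

Let $\Sigma$ consist of the $c$ corresponding supports together with the critical points of $p$ outside them. This set is closed. Its image is closed by properness and null by Sard's theorem. The measure $p_\#(\omega|_{E\setminus\Sigma})$ is nonzero and absolutely continuous. Hence some ball $B$ disjoint from $p(\Sigma)$ satisfies $\omega(p^{-1}B)>0$. Let $U_i$ be the components of $p^{-1}B$ that have positive $\omega$-measure, and let $L_{i,z}$ be their fibres.

Fix $m\in\mathcal M$. By maximality of $c$, the form $du_m\wedge dp_1\wedge\dots\wedge dp_c$ vanishes $\omega$-a.e. on $U_i$. It is analytic on $U_i\setminus p^{-1}(z_m)$. If $c\ge2$, this set is connected, so the form vanishes identically on it. By continuity,
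$$u_m=\phi_{m,i}\circ p\quad\text{on }U_i,\tag{4}$$
where $\phi_{m,i}$ is continuous on $B$ and analytic off $z_m$.

If $c=1$, let $J_i$ be the smallest closed interval carrying $p_\#(\omega|_{U_i})$. Shrink $B$ to a subinterval of positive $p_\#\omega$-measure that contains no endpoint of any $J_i$, and discard the components that become $\omega$-null. For each remaining $i$, every component of the old set $U_i\setminus p^{-1}(z_m)$ that meets the new $U_i$ has positive $\omega$-measure. So (4) holds in this case too.

*Step 2: the shape of a cell.* Let $m\in\mathcal M$ have $z=z_m\in B$. Let $U'$ be any union of the $U_i$ on which $u_m$ is a function of $p$. Fix $\xi\in\mathbb R^c\setminus\{0\}$ and put $h=\xi\cdot(p-z)$, which vanishes on $F_m$. If $b\in C_c^\infty(U')$ has integral zero on every fibre of $p|_{U'}$, then Fubini's theorem and (3) give
$$0=\int u_m\,b\,e^{i\tau h}dx=\int u_{be^{i\tau h}dx}\,dm=c_{d,q}\,\tau^{-N}\Big(\int|\nabla h|^{-N}b\,dm+o(1)\Big).$$
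Apply this to an arbitrary test function minus its fibre average. We obtain
$$m|_{U'}=C(\xi)\,|\nabla(\xi\cdot p)|^N\,\sigma_z|_{U'}\quad\text{for some }C(\xi)\ge0.\tag{5}$$

Taking $U'=U_i$ shows that $F_m\cap U_i$ is either empty or equal to $L_{i,z}$. Almost every cell gives no mass to the discarded components. Moreover, under $\Lambda$ the law of $z_m$ is $\frac12p_\#\omega$, which is nonzero and absolutely continuous on $B$. There are therefore an index set $I$ and a non-null set $A\subset B$ such that, for every $z\in A$, the union $\bigcup_{i\in I}L_{i,z}$ is the support of a member of $\mathcal M$.

If $c=1$, shrink $B$ to the interval between the essential infimum and the essential supremum of $A$. For every $c$ we then have:

(★★) A continuous function on $B$ that is analytic off one point and vanishes on $A\cap B$ vanishes identically.

Let $U=\bigcup_{i\in I}U_i$, taken over this ball, and let $L_z$ denote the fibres of $p|_U$. For $m\in\mathcal M$ and $i,j\in I$, the functions $\phi_{m,i}$ and $\phi_{m,j}$ agree on $A$ by equitability. By (★★), every $u_m$ is basic on $U$.

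We may thus take $U'=U$ in (5). For $z\in A\cap B$, this shows that $m_z\in\mathcal M$ and that $|\nabla(\xi\cdot p)|/\lambda$ is constant on $L_z$. Now (★) and polarization give (i).

*Step 3: equitability.* The mass $m_z(E_1)$ is analytic in $z$ and equals one on $A$, so it equals one on $B$. Let $x,y$ lie in a common $F_m$ with $m\in\mathcal M$, or in a common $L_{z'}$. The function $z\mapsto u_{m_z}(x)-u_{m_z}(y)$ is continuous, is analytic off the point $p(x)=p(y)$, and vanishes on $A$. By (★★) it vanishes on $B$. Together with Step 2, this proves (ii).

*Step 4: flows.* By (i), the field $Z$ projects to $B$, and $|\nabla h|/\lambda$ is basic. Let $b=\chi(p)|\nabla h|^N$, where $\chi$ is a cutoff equal to one near $z$. The measure $be^{i\tau h}dx$ is a superposition of the $m_{z'}$, so its potential is basic by (ii). Hence both coefficients in (3) are basic. Where $\chi=1$, the second coefficient is
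$$W\cdot\nabla b+\frac b2\operatorname{div}W=\frac{\operatorname{div}(b^2W)}{2b}=-\frac N2\,\frac{\operatorname{div}(bZ)}{b}.$$
This proves the first assertion of (iii). It follows that the flow of $Z$ maps fibres to fibres and has a basic Jacobian with respect to $b\,dx$. It therefore preserves the normalized fibre measures of $b\,dx$, which are the $m_{z'}$. □

**Lemma 5** (Collapse to a centre)**.** *The origins of $E_1$ and $E_2$ can be chosen so that $r(x)=|x|$ is basic. If $c=d$, then in addition the following holds. For a component $U_1\subset E_1$ of $U$, there are distinct orthogonal maps $g_1,\dots,g_\ell$, each from $E_1$ to one of the copies, such that*
$$m_{p(x)}=\frac2\ell\sum_{i=1}^\ell\delta_{g_ix},\qquad x\in U_1.\tag{6}$$

*Proof.* *The case $c<d$.* Fix $z_0\in B$ and put $h=u_{m_{z_0}}$. On $U$, write $h=\psi\circ p$. In each copy, $L_{z_0}$ contains a closed manifold of positive dimension. Hence $h$ is strictly convex on each copy, and $\psi(z_0)$ exceeds both of its minima. Let $e$ be the larger of these two minima. By symmetry, assume that it is the minimum on $E_1$, attained at $o_1$.

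Moving slightly from $L_{z_0}$ towards $o_1$, we find $z_1\in B$ with $e<\psi(z_1)<\psi(z_0)$. The field $-\nabla h/|\nabla h|^2$ is analytic on $\{e<h<\psi(z_0)\}$. Its flow from $L_{z_1}$ is therefore defined and analytic for $0\le t<t_*:=\psi(z_1)-e$.

Let $m^t$ be the image of $m_{z_1}$ under this flow. It is carried by $\{h=\psi(z_1)-t\}$, and by Lemma 4(iii) it belongs to $\mathcal M^+$ for small $t$. Hence, for small $s$ and $t$,
$$u_{m^t}(x)=u_{m^t}(y)\qquad\text{if }x,y\in L_z\text{ and }\psi(z)>\psi(z_1),\tag{7}$$
$$\int_{E_1}u_{m^s}\,dm^t=\int_{E_2}u_{m^s}\,dm^t.\tag{8}$$

Both sides of (7) are analytic on $0<t<t_*$, because the support of $m^t$ avoids $x$ and $y$. Both sides of (8) are analytic on $0<s<t<t_*$, because the two supports are disjoint. The identities therefore hold throughout these ranges, and (8) extends to $s=t$ by continuity.

As $t\uparrow t_*$, the measure $m^t|_{E_1}$ tends to $\delta_{o_1}$. By (8) with $s=t$, a subsequential limit $\eta$ of $m^t|_{E_2}$ satisfies $\iint|y-y'|^q\,d\eta\,d\eta=0$. Thus $\eta=\delta_{o_2}$ for some $o_2\in E_2$.

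Take $o_1$ and $o_2$ as origins. Passing to the limit in (7) shows that $r$ is constant on $L_z$ whenever $\psi(z)>\psi(z_1)$. By (★), $r^2$ is basic.

*The case $c=d$.* Now $p$ has an analytic inverse $x_i:B\to U_i$ on each component, and $m_z=\sum_iw_i(z)\delta_{x_i(z)}$ with $w_i>0$. Since $u_{m_z}$ is basic, the difference
$$w_i(z)\,|x_i(z')-x_i(z)|^q-w_j(z)\,|x_j(z')-x_j(z)|^q$$
is analytic in $z'$. On a chord $z'=z+tv$ of $B$, it equals $|t|^q$ times an analytic function of $t$. As $q$ is not even, that function vanishes identically.

The ratio $|x_j(z')-x_j(z)|/|x_i(z')-x_i(z)|$ therefore depends only on $z$, and by symmetry it is constant. So $x_j=g_{ij}\circ x_i$ for a similarity $g_{ij}$ between the relevant copies.

Fix $z_0\in B$, and take the barycentres of $m_{z_0}|_{E_1}$ and $m_{z_0}|_{E_2}$ as origins. The identity $u_{m_{z_0}}\circ g_{ij}=u_{m_{z_0}}$ extends from $U_i$ to its whole copy, since both sides are analytic off a finite set and $d\ge2$. At infinity, $u_{m_{z_0}}(x)=|x|^q+O(|x|^{q-2})$. Hence $g_{ij}$ has ratio one and maps origin to origin. It follows that $w_i=w_j$, that $r$ is basic, and that (6) holds. □

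Fix these origins. Since $|\nabla r^2|^2=4r^2$ is basic, Lemma 4(i) shows that $\lambda$ is basic. Consequently,
$$\nabla P\cdot\nabla Q\ \text{ is basic whenever }P,Q\text{ are smooth and basic.}\tag{9}$$

Let $\mathcal P_j$ be the space of functions on $E$ that are homogeneous polynomials of degree $j$ on each copy. Give it the inner product for which the two copies are orthogonal and each has reproducing kernel $(x\cdot x')^j$. Define
$$M_{j,m}(x)=\int_{E_i}(x\cdot x')^j\,m(dx')\quad(x\in E_i),\qquad\text{so that}\qquad\langle P,M_{j,m}\rangle=\int P\,dm .$$
Let $\mathcal A_j\subset\mathcal P_j$ consist of the elements that are basic on $U$, and let $\mathrm{Av}$ be the orthogonal projection onto $\mathcal A_j$.

We shall use the Gegenbauer expansion
$$(1-2\tau v+\tau^2)^{q/2}=\sum_{j\ge0}C_j(v)\,\tau^j,\qquad|v|\le1,\ |\tau|<1.\tag{10}$$
The polynomial $C_j$ has degree exactly $j$, because its coefficient of $v^j$ is $(-2)^j\binom{q/2}{j}\ne0$.

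**Lemma 6** (All cells are determined by polynomials)**.** *Let $m\in\mathcal M^+$ and $j\ge0$. Then $r$ is constant on $F_m$, we have $M_{j,m}\in\mathcal A_j$, and*
$$\int P\,dm=2\,(\mathrm{Av}\,P)(x)\qquad\text{for all }P\in\mathcal P_j,\ x\in F_m.\tag{11}$$

*Proof.* Write $r(z)$ for the value of $r$ on $L_z$. If $r(z)>0$, Lemma 4(iii) with $h=\log r$ shows that the dilates of $m_z$ by factors near one are again of the form $m_{z'}$. Equitability and homogeneity of the kernel then give
$$u_m(tx)=u_m(ty)\qquad\text{for }x,y\in F_{m'}\text{ and }t\text{ near }1,\tag{12}$$
whenever $m,m'\in\mathcal M^+$ and at least one of them is such an $m_z$.

We first show that $|x|=|y|$ for $x,y\in F_{m'}$. Suppose that $c\ge2$. The rays through $x$ and $y$ meet $L_z$ only for a null set of $z$. Choose $z$ outside this set with $r(z)>0$. Then (12) with $m=m_z$ continues analytically to all $t>0$, and letting $t\to\infty$ gives $|x|=|y|$.

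Suppose instead that $c=1$. Then $L_z$ is a closed hypersurface that meets both copies and lies in $\{r=r(z)\}$. It is therefore a pair of full spheres. Since $\lambda$ is basic, $m_z$ is uniform on them. Thus $u_{m_z}$ is the same strictly increasing function of $r$ on both copies, and equitability gives $|x|=|y|$.

Now let $m,m'$ be as in (12), with different positive radii. Expand (12) by (10), taking $\tau$ to be the ratio of the smaller radius to the larger after dilation. Comparing coefficients, and using $\deg C_j=j$, we find that $M_{j,m}(x)=M_{j,m}(y)$ for all $j$. The same conclusion is trivial if either radius is zero. The case of equal radii follows by continuity in $z$.

Taking $m'=m_z$ shows that $M_{j,m}\in\mathcal A_j$ for every $m\in\mathcal M^+$. Taking $m=m_z$ shows that $M_{j,m_z}$ is constant on every $F_{m'}$.

If $P\in\mathcal A_j$ is orthogonal to all the $M_{j,m_z}$, then $P$ vanishes on $U$. As $U$ meets both copies, $P=0$. So the $M_{j,m_z}$ span $\mathcal A_j$, and every element of $\mathcal A_j$ is constant on every $F_m$. Finally,
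$$\int P\,dm=\langle P,M_{j,m}\rangle=\langle\mathrm{Av}\,P,M_{j,m}\rangle=\int\mathrm{Av}\,P\,dm,$$
which gives (11). □

It remains to pass from the cells to the couplings inside them.

**Lemma 7.** *Let $\eta$ be a probability measure on the unit sphere. For all sufficiently small $t>0$, the self-adjoint operator $K_t$ on $L^2(\eta)$ with kernel $|t\theta-\theta'|^q$ is injective.*

*Proof.* Put $\beta=2t/(1+t^2)$ and $a_j=(-1)^j\binom{q/2}j\neq0$. Up to a positive factor, $K_t=\sum_ja_j\beta^jG_j$, where $G_j$ has kernel $(\theta\cdot\theta')^j$. Each $G_j$ is positive semidefinite with norm at most one. Its range consists of the restrictions of homogeneous polynomials of degree $j$.

The coefficients $a_j$ with $j>J:=\lceil q/2\rceil$ all have the same sign. Split the series after the term $j=J$ as $Q_0\pm Q_1$, with $Q_1$ positive semidefinite. Then $\|Q_1\|=O(\beta^{J+1})$. Moreover $Q_1$ is injective, since on the sphere the homogeneous polynomials of degrees above $J$ span all polynomials.

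Let $\mathcal W=\bigoplus_{j\le J}\mathcal W_j$ be the space of polynomials of degree at most $J$ in $L^2(\eta)$, orthogonalized by degree. Let $S$ act as $\beta^{j/2}$ on $\mathcal W_j$. The range of $G_j$ lies in $\mathcal W_0\oplus\dots\oplus\mathcal W_j$, and its compression to $\mathcal W_j$ is positive definite. Hence $S^{-1}Q_0S^{-1}$ tends to an invertible block-diagonal operator on $\mathcal W$ as $\beta\to0$. There is therefore $\varepsilon>0$ such that $\|Q_0w\|\ge\varepsilon\beta^J\|w\|$ on $\mathcal W$ for small $\beta$.

Suppose that $K_tf=0$, and let $w$ be the projection of $f$ onto $\mathcal W$. Then $Q_1f=\mp Q_0w\in\mathcal W$, so
$$\|Q_1f\|^2\le\|Q_1\|\,\langle Q_1f,f\rangle=\|Q_1\|\,\langle Q_1f,w\rangle .$$
This gives $\|Q_0w\|\le\|Q_1\|\,\|w\|$. For small $\beta$ it forces $w=0$. Then $Q_1f=0$, and so $f=0$. □

*Completion of the proof.* By (11), if $x\in F_m$ and $tx\in F_{m'}$ with $t>0$, then $m'$ is the dilate of $m$ by $t$.

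The set of points of $E_1$ that lie in some $F_m$, $m\in\mathcal M$, is a projection of a Borel set. It is therefore measurable, and it contains a Borel set $\Omega$ of full $\mu$-measure. By absolute continuity and polar coordinates, $\mu$-a.e. $x$ is nonzero and satisfies $|\{t\in(0,1):tx\in\Omega\}|>0$.

Hence $\Lambda$-a.e. $\gamma$ is *good* in the following sense. The radius $\rho$ of $m(\gamma)$ is positive, and there is a set $R\subset(0,\rho)$ of positive measure such that, for each $b\in R$, the dilate of $m(\gamma)$ to radius $b$ equals $m(\gamma_b)$ for some $\gamma_b\in\mathcal G$.

Fix a good $\gamma$ and put $\gamma_\rho=\gamma$. After rescaling to the unit spheres, all the $\gamma_b$ have the same marginals $\eta_1,\eta_2$. Let $T_b:L^2(\eta_2)\to L^2(\eta_1)$ be their conditional expectation operators, and put $T=T_\rho$. In the formulas below, kernel operators written to the left of a $T$ act in the first copy, and those to the right act in the second.

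For distinct $a,b\in R\cup\{\rho\}$, the statement $I_q(\gamma_a,\gamma_b)$ reads
$$K_tT_b=T_aK_t,\qquad t=\min(a,b)/\max(a,b).$$
Composing these identities gives, for $b<a$ in $R$,
$$K_{a/\rho}^2\,T=T\,K_{a/\rho}^2,\qquad K_{a/\rho}K_{b/a}K_{b/\rho}\,T=T\,K_{a/\rho}K_{b/a}K_{b/\rho}.$$
Both relations are analytic on $0<b<a<\rho$, so they hold throughout that triangle. Setting $a=t\rho$ and $b=t^2\rho$ yields $K_t^2(K_{t^2}T-TK_{t^2})=0$. By Lemma 7,
$$K_tT=TK_t\quad\text{for all small }t>0.\tag{13}$$

Let $\gamma'\in\mathcal G$ have radius $\rho'\ge\rho$, rescaled marginals $\eta_i'$ and rescaled operator $T'$. Let $J_b:L^2(\eta_i)\to L^2(\eta'_i)$ have kernel $|\rho'\theta'-b\theta|^q$. For $b\in R$, the statement $I_q(\gamma',\gamma_b)$ reads $J_bT_b=T'J_b$. Therefore
$$J_bK_{b/\rho}T=J_bT_bK_{b/\rho}=T'J_bK_{b/\rho}.$$
The outer expressions are analytic in $b$, so they agree on all of $(0,\rho)$. For small $b$, (13) turns this into $(J_bT-T'J_b)K_{b/\rho}=0$. The operator $K_{b/\rho}$ is injective and self-adjoint, so it has dense range. Hence $J_bT=T'J_b$ for all small $b$.

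Expand this identity in $b$ using (10). It then holds with $J_b$ replaced by the operator whose kernel is any polynomial in $\theta\cdot\theta'$. By uniform approximation, it holds for any continuous function of $\theta\cdot\theta'$. In particular, $I_\kappa(\gamma',\gamma)$ holds for every continuous $\kappa$. The same argument with the two copies interchanged gives $I_\kappa(\gamma,\gamma')$.

Thus $I_\kappa$ holds for $\Lambda\otimes\Lambda$-a.e. ordered pair. Integrating gives $I_\kappa(\pi,\pi)$, which is (b). □

### A.2 Proof for Theorem 2

Mixtures of isomorphisms are zeros of $\mathcal L$ by convexity. Conversely, let $\mathcal L(\pi)=0$ and keep the notation of Appendix A.1. Put $\mathcal A=\bigoplus_j\mathcal A_j$.

Call an orthogonal map $g:E_1\to E_2$ *admissible* if $P(gx)=P(x)$ for all $P\in\mathcal A$ and $x\in E_1$. Taking $P=M_{j,m}$ and comparing moments shows that such a map sends $m|_{E_1}$ to $m|_{E_2}$ for every $m\in\mathcal M$. Hence $g_\#\mu=\nu$. By Lemma 2(iii), it also preserves the features. So every admissible map is an isomorphism.

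*Step 1: if $c=d$, then $\pi$ is a finite mixture of isomorphisms.* Let $I_2$ index the maps $g_i$ in (6) that take values in $E_2$. For $P\in\mathcal A$, the identity $P(g_ix)=P(x)$ holds on $U_1$, hence on $E_1$. So these maps are admissible.

Similarly, (6) and (11) give $\mathrm{Av}\,P(x)=\ell^{-1}\sum_iP(g_ix)$ on $U_1$, hence on $E_1$. By (11) again, $m=\frac2\ell\sum_i\delta_{g_ix}$ for every $m\in\mathcal M$ and every $x\in F_m\cap E_1$. Therefore $\pi$ is carried by the graphs of the $g_i$, $i\in I_2$. Write
$$\pi(\cdot\mid X=x)=\sum_{i\in I_2}a_i(x)\,\delta_{g_ix},\qquad\pi(\cdot\mid Y=y)=\sum_{i\in I_2}b_i(y)\,\delta_{g_i^{-1}y}.$$
Theorem 1(c) says that
$$\sum_{i\in I_2}a_i(x)\,\delta_{|g_ix-y|}=\sum_{i\in I_2}b_i(y)\,\delta_{|g_ix-y|}\qquad\mu\otimes\nu\text{-a.e.}$$
For $i\ne j$ we have $(g_ix-g_jx)\cdot y\neq0$ a.e., so these distances are distinct. Hence $a_i(x)=b_i(y)$ a.e., and the weights are constant.

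*Step 2: (H2) implies $c=d$.* Let $C$ denote the covariance matrix of $\mu$ on $E_1$ and that of $\nu$ on $E_2$. Integrating over the cells gives $M_{j,\omega}\in\mathcal A_j$. Hence
$$x^\top Cx=M_{2,\omega}(x)-M_{1,\omega}(x)^2$$
is basic. By (9) and induction, so is $x^\top C^jx$ for every $j\ge0$. Under (H2), the vectors $x,Cx,\dots,C^{d-1}x$ are independent for a.e. $x\in E_1$. Thus $d$ basic functions have independent gradients somewhere in $U$, and $c=d$.

*Step 3: (H3) implies $c=d$.* Choose as many $P_1,\dots,P_s\in\mathcal A$ as possible with $\Theta=dP_1\wedge\dots\wedge dP_s\not\equiv0$ on $E_1$. Then $s\le c$. On the dense open set $\{\Theta\ne0\}$, every element of $\mathcal A$ is constant on the connected components of the level sets of $(P_1,\dots,P_s)$. The same is true of the pointwise limit
$$H(x)=\lim_{j\to\infty}M_{2j,\omega}(x)^{1/(2j)}=\max_{x'\in\operatorname{supp}\mu}|x\cdot x'| .$$
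This is the support function of the polytope $\operatorname{conv}(\operatorname{supp}\mu\cup-\operatorname{supp}\mu)$.

For each vertex $v$ of this polytope, $H(x)=v\cdot x$ on a nonempty open set. The polynomial form $d(v\cdot x)\wedge\Theta$ vanishes there, and hence everywhere. The vertices span $\mathbb R^d$, so $s=d$.

*Step 4: if $c<d\le3$, there are infinitely many isomorphisms.* If $c=1$, each $L_z$ is a pair of spheres of equal radius. Then every orthogonal map is admissible.

The remaining case is $d=3$, $c=2$. Fix $z_0\in B$. The dilation field projects to a nonvanishing field on $B$. Pulling back a local first integral of that field, we obtain a basic function $h$ near $L_{z_0}$ with $\nabla h\neq0$ and $x\cdot\nabla h=0$.

By (9) and Lemma 4(iii), both $|\nabla h|$ and the divergence of $\mathbf n=\nabla h/|\nabla h|$ are basic. This divergence is the signed geodesic curvature of the curve $L_z$ in its sphere. So the components of $L_{z_0}$ are circles that have the same signed curvature, on spheres of the same radius.

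Choose one circle in each copy. Infinitely many orthogonal maps $g$ carry the first circle, with its normal $\mathbf n$, to the second circle with its normal. On the two spheres, $|\nabla h|$ is a function of $h$ alone. Hence, near both circles, $h$ is the same function of the signed spherical distance to the circle.

Since $(r,h)$ are local coordinates on $B$, we get $p(gx)=p(x)$ on an open subset of the first sphere. Each $P\in\mathcal A_j$ satisfies $P(gx)=P(x)$ there, and so on all of $E_1$ by homogeneity and analyticity. Thus all these maps $g$ are admissible.

Steps 1–4 prove (a). If there are only finitely many isomorphisms, Steps 2–4 force $c=d$, and Step 1 proves (b). □

### A.3 Proof for Corollary 1

Let $\mathcal L(\pi)=0$. Draw $X$ and $X'$ independently given $Y$, both with the conditional law prescribed by $\pi$. Their coupling has operator $T_\pi T_\pi^*$, which commutes with the distance operator of $\mu$, and it preserves the features. Theorem 2(b) gives $X=X'$ almost surely. Hence $X=\varphi(Y)$ for a measurable map $\varphi$.

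Formula (2), with $d_S$ as the second distance, now reads
$$\int d_S(y,y')^q\,\pi(dy'\mid X=x)=|x-\varphi(y)|^q\qquad\mu\otimes\nu\text{-a.e.}$$
Since $\varphi_\#\nu=\mu$, the right side has essential infimum zero in $y$ for every $x\in\operatorname{supp}\mu$. So $\pi(\cdot\mid X=x)$ is a point mass $\delta_{\psi(x)}$ for a.e. $x$.

The displayed identity becomes $d_S(\psi(x),\psi(x'))=|x-x'|$ a.e. By continuity, $d_S(y,y')=|x-x'|$ for all $(x,y),(x',y')\in\operatorname{supp}\pi$. Thus $\operatorname{supp}\pi$ is the graph of an isometry between the supports. It preserves the features because the feature cost vanishes. □

### A.4 Proof for Theorem 3

Almost surely, $\hat\mu\to\mu$ and $\hat\nu\to\nu$ weakly. We work on this event. Every weak limit point of $\hat\pi$ lies in $\Pi(\mu,\nu)$. By Lemma 1 and compactness,
$$\liminf\mathcal L(\hat\pi)\ge\min_{\Pi(\mu,\nu)}\mathcal L .$$
If there is no isomorphism, the right side is positive by Theorem 2(a).

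Suppose that $g$ is an isomorphism. Then $W_2(g_\#\hat\mu,\hat\nu)\to0$, so there are couplings $\tilde\pi\in\Pi(\hat\mu,\hat\nu)$ that converge weakly to $(\mathrm{Id},g)_\#\mu$. The upper bound in Lemma 1 and continuity of the features give $\mathcal L(\tilde\pi)\to0$. Hence $\mathcal L(\hat\pi)\to0$, which proves (a).

By lower semicontinuity, every limit point of $\hat\pi$ is then a zero of $\mathcal L$. If $g$ is the only isomorphism, Theorem 2(b) shows that $\hat\pi\to(\mathrm{Id},g)_\#\mu$ weakly. Integrating the continuous function $|y-g(x)|^2$ proves (b). □
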